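# One Bit per Selection: The Limits of Unbiased Watermarking by Sampling Then Accepting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sampling One Then Accepting (STA-1) watermark of Mao et al. (2024) is unbiased, but its stronger extension STA-M is not. We show that this obstacle is common to all watermarks of the same design. Suppose that a watermark draws independent candidates from a language model, tests or scores each one separately, and returns the first accepted or best-scoring candidate. If it is unbiased for every input distribution, then its output has $\chi^2$-information at most 1 about the key, and hence at most one bit of mutual information. This holds for any number of draws, any entropy and any key distribution. An explicit unbiased method approaches $\chi^2=1/2$. With independent keys across steps, we deduce that the Gini-index threshold in the detection guarantee of STA-1 can asymptotically be lowered by a factor $\sqrt2$, and by no more than a factor 2 within this class. Finally, we let the watermark compare its $r$ best candidates jointly. The largest mutual information of an unbiased method, over all vocabularies and distributions, is then $r\pm O(\log(r+1))$ nats. Drawing only $r$ candidates gives at most $\ln r$.

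**Table 1: Unbiased methods that judge each candidate separately.** The Gini threshold is $\kappa\sqrt{2\ln(1/\alpha)/T}$ for $T$ tokens and type I error $\alpha$, with independent keys, in the regime of Section 3.2.

| Method | $\chi^2$ on a large uniform distribution | Threshold constant $\kappa$ |
|---|---|---|
| STA-1 with $\gamma=1/2$ (Mao et al., 2024) | $1/4$ | $2$ |
| Fresh lists, $M\to\infty$ (Theorem 3) | $\ge 1/2-o(1)$ | $\sqrt2+o(1)$ |
| Every such method (Theorems 1 and 2) | $\le 1$ | $\ge 1$ |

## 1 Introduction

A watermark for a large language model (LLM) correlates the generated text with a secret key. One simple way to create this correlation is to draw candidates from the model and keep one that the key favors. Such a method needs no access to probabilities, and the candidates can be tokens, sentences or whole responses. We ask whether three properties can hold together.

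**Separate judging:** Each candidate is tested or scored without reference to the others.

**Unbiasedness:** Averaged over keys, the output follows the model's distribution.

**Strength:** With enough draws and enough entropy, one selection gives strong evidence to the detector.

Mao et al. (2024) obtain the first two with STA-1, which accepts a draw from the green list and otherwise draws once more. To gain strength they introduce STA-M, which redraws up to $M$ times, and they show that it is biased. Their example leaves many repairs open. The lists could change between draws, be correlated with each other, or be replaced by real-valued scores. In fact, the bias of STA-M can be cancelled exactly by mixing it with other acceptance rules (Example 1).

We prove that no such repair achieves all three properties. Known limits on selection watermarks grow with the number of draws or with the entropy (Appendix A). Our limit is an absolute constant.

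The proof plants a small extra mass on one token. If the key strongly favors a token, that token is accepted so readily that extra copies of it are wasted. An unbiased method must make up this second-order loss. We show that the most it can make up is bounded by the probability that the selection has a runner-up, which is at most 1.

**The contributions are as follows.**

1. Every unbiased method with separate judging has $\chi^2$-information at most 1. If its bias is at most $\delta$, a level-$\alpha$ test of one selection has power at most $\alpha+4\sqrt{\alpha+\delta}$.

2. An unbiased variant of STA-M shows that the $\chi^2$ bound is tight within a factor 2. With independent keys, it asymptotically halves the text length in the Gini-index guarantee of STA-1. No unbiased method with separate judging divides that length by more than 4.

3. If the $r$ best candidates may be compared jointly, the supremum of the mutual information over unbiased methods, vocabularies and distributions lies between $r-2$ and $r+1+2\ln(r+1)$ nats.

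## 2 Preliminary

**Notations.** Let $\mathcal V$ be a finite set of $N\ge2$ possible outputs, which we call tokens. Given a distribution $p$ on $\mathcal V$ and a key $k\sim P_K$, a watermark returns a token with distribution $q_k^p$. We write $Gini(p)=\sum_x p(x)(1-p(x))$.

**Definition 1 (Bias).** The bias of a method is $\sup_p \mathrm{TV}(\mathbb E_k q_k^p,\,p)$, where TV is total variation distance. The method is *unbiased* if its bias is 0.

**Definition 2 ($r$-finalist method).** The key determines a *schedule*, which is a finite or infinite sequence of distinct pairs $(j,y)\in\mathbb N\times\mathcal V$. The draws $x_j\sim p$ are independent of each other and of the key. An entry $(j,y)$ is a *hit* if $x_j=y$. For every $p$, a hit must exist almost surely. The *finalists* are the first $r$ hits, or all hits if there are fewer. A rule that depends only on the key and the finalists names one of them the *winner*, and its token is returned.

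Each draw produces at most one hit, so we also speak of a draw as a hit, a finalist or the winner.

The case $r=1$ formalizes separate judging.

- **Rejection sampling.** To accept the first $x_j$ that lies in a key-dependent set $G_j$, list $\{1\}\times G_1$, then $\{2\}\times G_2$, and so on. The sets may be arbitrarily correlated. The resampling rule of STA-M has $G_1=\dots=G_M=G$ and $G_{M+1}=\mathcal V$. STA-1 is the case $M=1$.
- **Best of $n$.** To maximize a key-dependent score $s_j(x_j)$, list the pairs $(j,y)$ in decreasing order of $s_j(y)$.

**Strength.** Let $k\sim P_K$ and $x\sim p$ be independent, and put $L=q_k^p(x)/p(x)$. This is the likelihood ratio of a detector that knows $p$, and $\mathbb EL=1$. For an unbiased method define

$$\chi^2(p)=\mathbb E(L-1)^2,\qquad I(p)=\mathbb E[L\ln L].$$

Here $I(p)$ is the mutual information, in nats, between the key and the watermarked token.

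Private coins of the sampler, such as tie-breaking coins, are counted as part of the key. By Jensen's inequality, hiding them can only lower the expectation of a convex function of $L$. Our upper bounds therefore cover randomized methods.

For a text of $T$ tokens, we assume that the steps use **independent keys**. Under the null hypothesis the text is independent of these keys.

## 3 Limits of Sampling Then Accepting

We first bound the strength of one-finalist methods. We then determine, within a small constant, the best Gini-index guarantee they can offer. Last, we allow $r$ finalists.

### 3.1 One Finalist Carries at Most One Bit

Unbiased one-finalist methods can be intricate. In particular, they can reuse one list many times.

**Example 1 (Compensated STA-M).** Let the key contain a green list $G$ and an independent uniform index $j\in\{0,\dots,M\}$. If $j=0$, use the resampling rule of STA-M. If $j\ge1$, accept the first draw when it is *red*, and otherwise run STA-$(j-1)$ on new draws. Here STA-0 means plain sampling.

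Write $s=p(G)$. For $j=0$, the output is green with probability

$$1-(1-s)^{M+1}=s+s\sum_{i=1}^M(1-s)^i .$$

For $j\ge1$, it is green with probability $s-s(1-s)^j$. These $M+1$ numbers average to $s$. Within each color the output is proportional to $p$, so the method is exactly unbiased for every $M$.

The next theorem shows that no cancellation of this kind produces a strong watermark.

**Theorem 1.** *For every one-finalist method with bias at most $\delta$, every $p$ and every $\varepsilon\in(0,1)$,*

$$\mathbb E\,e^{-\varepsilon(L-1)}\le 1+\frac{\delta+\varepsilon^2e^{\varepsilon}/2}{1-\varepsilon}.\tag{1}$$

*If the method is unbiased, then $\chi^2(p)\le1$ and $I(p)\le\ln2$ for every $p$.*

*Proof. See Appendix B.1.*

**Corollary 1.** *Consider a one-finalist method and a detector that may know the model and the prompt. Suppose the detector has type I error at most $\alpha$ on the model's unwatermarked output.*

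*(a) If the bias is at most $\delta$, the power on one selection is at most $\alpha+4\sqrt{\alpha+\delta}$.*

*(b) If the method is unbiased, the power on $T$ selections with independent keys is at most $\sqrt{\alpha2^T}$.*

*Proof. See Appendix B.2.*

For instance, an unbiased one-finalist method that selects whole sentences needs at least 18 sentences to reach power $1/2$ at $\alpha=10^{-6}$, however many candidates it draws.

The order $\sqrt\alpha$ in part (a) is attained. In Example 1, take $p$ uniform, $M\ge2$ dividing $N$, and $G$ a uniformly random set of size $N/M$. Flag the output when $j=0$ and it is green. This test has level $\alpha=1/(M(M+1))$ and power at least $(1-1/e)/(M+1)\ge\sqrt\alpha/2$.

**Remark 1 (Risk).** Mao et al. measure risk by the variance over keys of the probability of the most likely token. For an unbiased method,

$$\chi^2(p)=\sum_{x:\,p(x)>0}\frac{\mathbb V_k[q_k^p(x)]}{p(x)}.$$

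Theorem 1 thus bounds the total normalized risk of all tokens by 1. For an unbiased sampler whose output is determined by the key, this sum is the support size minus 1.

**Remark 2 (Entropy gates).** The proof of $\chi^2(p)\le1$ evaluates the method only at $p$ and at distributions arbitrarily close to $p$. It therefore also covers an unbiased method that switches between one-finalist rules by an entropy threshold, as STA-M does, provided the entropy of $p$ differs from the threshold.

### 3.2 Statistical Test Guarantees

A method has a *$(g,T,\alpha,\beta)$-guarantee* if some detector that sees only the $T$ tokens and their keys satisfies two conditions:

- Its type I error is at most $\alpha$ for every text independent of the keys.
- Its type II error is at most $\beta$ for every LLM whose next-token distributions always satisfy $\frac1T\sum_t Gini(p^t)\ge g$.

To compare methods, write $g=\kappa\sqrt{2\ln(1/\alpha)/T}$ and consider the regime

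$$\beta\in(0,1)\text{ fixed},\qquad\alpha\to0,\qquad T/\ln(1/\alpha)\to\infty,\qquad N\to\infty.\tag{2}$$

The guarantee of Mao et al. (2024, Corollary 1) requires $g>\tilde z/\sqrt{\gamma(1-\gamma)T}$, where $\gamma$ is the green proportion and $\tilde z$ is the test threshold. With the best choice $\gamma=1/2$ and $\tilde z=\sqrt{2\ln(1/\alpha)}$, it gives $\kappa=2+o(1)$.

**Theorem 2.** *Suppose an unbiased one-finalist method with independent keys has a $(g,T,\alpha,\beta)$-guarantee. Put*

$$\theta=\frac{gN}{N-1}+\frac1T,\qquad a=\ln\frac1\alpha,\qquad b=\ln\frac2{1-\beta}.$$

*If $\theta<1$ and $a\ge4b$, then*

$$\theta\sqrt{\frac{T}{1-\theta}}\ \ge\ \sqrt{2a}-\sqrt{2b}.$$

*In particular, $\kappa\ge1-o(1)$ in regime (2).*

*Proof. See Appendix B.3.*

**Remark 3.** The hard models in the proof are deterministic except at a few steps, where they are uniform on $\mathcal V$. These models are easy for other unbiased watermarks. At a uniform step, Gumbel-max sampling (Aaronson, 2023) returns the token with the top key score. If $N\ge T/\alpha$, a single top-scoring token is significant at level $\alpha$, so about $1/g$ tokens suffice. One-finalist methods need order $\ln(1/\alpha)/g^2$ tokens.

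We now improve on STA-1. The method below uses a fresh list for each draw, with sizes chosen so that all draws are equally likely to be accepted.

**Algorithm 1 (Fresh lists, one step).** The input is $p$ and an integer $M\ge1$. Put $n=M+1$.

1. The key places each token in $G_i$ with probability $\gamma_i=1/(n-i+1)$, independently over tokens and over $i=1,\dots,n$. Thus $G_n=\mathcal V$.
2. Draw $x_1,x_2,\dots$ from $p$ and return the first $x_i$ that lies in $G_i$.

The detector gives a token $x$ the score $W=\sum_{i=1}^Mc_i\mathbf 1[x\in G_i]$, where $c_i=(n-i+1)/n$, and thresholds the sum of the scores.

**Theorem 3.** *Let $\sigma^2=M/(2(M+1))$. Algorithm 1 is an unbiased one-finalist method with $\chi^2(p)\ge\sigma^2Gini(p)^2$. With independent keys and $a=\ln(1/\alpha)$, it has a $(g,T,\alpha,\beta)$-guarantee whenever*

$$\sigma^2gT\ \ge\ \sigma\sqrt{2aT}+\frac a3+3\sqrt{T\ln(1/\beta)}.$$

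*In regime (2), it attains $\kappa=\sqrt{2(M+1)/M}+o(1)$.*

*Proof. See Appendix B.4.*

For uniform $p$ and large $M$ and $N$, the lower bound on $\chi^2(p)$ tends to $1/2$. The best constant in Theorem 1 therefore lies in $[1/2,1]$, and the best $\kappa$ lies in $[1,\sqrt2]$.

### 3.3 Each Further Finalist Is Worth About One Nat

A stronger unbiased selection method must look at candidates together. We now measure how much this helps. Let $I_r$ be the supremum of $I(p)$ over all finite vocabularies, all unbiased $r$-finalist methods and all $p$.

**Theorem 4.** *For every $r\ge1$,*

$$r-2\ \le\ I_r\ \le\ r+1+2\ln(r+1).$$

*Moreover, for every $r\ge7$ there are a vocabulary and an unbiased $r$-finalist method with the following property. On the uniform distribution, one selection is detected with power at least $1/2$ and type I error at most $re^{5-r}$.*

*Proof. See Appendices B.5 and B.6.*

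A method that draws only $r$ candidates has $L\le r$, and hence $I(p)\le\ln r$. Filtering many draws down to $r$ finalists is therefore exponentially more informative. Even so, the information stays bounded as the number of draws grows.

Both bounds come from the same accounting. Suppose the key favors a token by testing it against $B$ draws. To remain unbiased, the method must correct for the possibility that this token has any probability between $1/B$ and 1. It can notice a probable token only by seeing it twice among the finalists. Checking the whole range of probabilities uses about $\ln B$ finalists, and $\ln B$ is also the evidence gained.

## 4 Related Work

Green lists were introduced by Kirchenbauer et al. (2023). The two-draw rule of STA-1 also appears in steganography (Hopper et al., 2009) and as one layer of tournament sampling (Dathathri et al., 2024). The basic forms of SemStamp (Hou et al., 2023) and WaterMax (Giboulot and Furon, 2024) judge candidates separately and are biased. The strong distribution-preserving samplers of Dedić et al. (2008), Bahri and Wieting (2024) and Yossef et al. (2026) all keep track of repeated candidates. Theorem 1 shows that some such interaction between candidates is necessary. Appendix A compares our bounds with earlier ones.

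## 5 Conclusions

A watermark that judges candidates separately and is unbiased for every distribution carries at most one bit per selection. Within this class, and with independent keys, the asymptotic Gini threshold of STA-1 is within a factor 2 of optimal. Fresh lists bring it within a factor $\sqrt2$. Going further by selection requires comparing candidates, and the best attainable information grows by one nat per finalist to leading order.

## 6 Limitations

First, we do not determine the exact constant in Theorem 1, and Theorem 4 leaves an additive logarithmic gap. Second, the statements about $T$ tokens assume independent keys, whereas Mao et al. derive each list from the previous token. The single-selection results do not need this assumption. Third, the approximate bound in Theorem 1 uses the worst-case bias. It does not exclude strong methods that are nearly unbiased only on distributions of high min-entropy. Fourth, the construction for Theorem 4 uses a large vocabulary and many draws, and is not proposed for deployment. We report no experiments.

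## Appendix A: Research Gap Summary

**Bias of particular rules.** Mao et al. (2024, Remark 3) show that STA-M is biased for $M\ge2$. Dathathri et al. (2024) likewise find that matches with more than two competitors distort the distribution. These statements concern specific rules. Example 1 shows that a mixture of biased rules can be unbiased, so they do not imply a general limit.

**Bounds from the number of draws.** The closest lower bounds are those of Hopper (2004) and Dedić et al. (2008), who show that a black-box stegosystem needs order $2^w$ samples to carry $w$ bits per document. Yossef et al. (2026) show that selection among $n$ candidates has power at most $n\alpha$. These bounds allow arbitrary selection rules, but they become vacuous as the number of draws grows. Theorems 1 and 4 restrict the number of candidates compared and hold for any number of draws.

**Bounds from entropy.** Huang et al. (2023), Tsur et al. (2025) and Lattimore (2026) limit detection through the entropy of the model. Lattimore's bound already gives the worst-case order $1/g^2$ for all unbiased watermarks, by means of rare fair-coin steps. Theorem 2 uses the same standard device of a random symmetric model. It adds a constant within a factor 2 of the optimal text length for our class, and its hard steps have arbitrarily high entropy.

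**The $\chi^2$ divergence.** Gloaguen et al. (2026) derive the one-layer tournament as the optimizer of an expected score under an imposed $\chi^2$ budget. Theorem 1 shows that separate judging and unbiasedness force such a budget.

## Appendix B: Proofs

For $x$ in the support of $p$, we write $p_x=(1-\varepsilon)p+\varepsilon\mathbf 1_x$, where $\mathbf 1_x$ is the point mass at $x$.

### B.1 Proof of Theorem 1

Fix a key, omit it from the notation, and restrict all tokens to the support of $p$. Put

$$F(x)=\sum_yq^{p_x}(y)\frac{p(y)}{p_x(y)}.$$

We first prove an inequality that does not use unbiasedness:

$$\sum_xp(x)e^{-\varepsilon(L(x)-1)}\ \le\ \sum_xp(x)F(x)+\frac{\varepsilon^2e^\varepsilon}{2(1-\varepsilon)}.\tag{3}$$

**Reduction to finite schedules.** Cut an infinite schedule after $m$ entries and append all pairs of one unused draw. A hit exists almost surely, so the output laws under $p$ and under each $p_x$ converge to the original ones as $m\to\infty$. Both sides of (3) are continuous in these laws. It therefore suffices to treat finite schedules.

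In a finite schedule with an almost sure hit, some draw has all its tokens listed. Cut the schedule at the first entry where this happens, since no later entry can be the first hit. Number the draws that appear $1,\dots,n$.

Let $(i_m,y_m)$ be the $m$-th entry. Let $A_j^m$ be the set of tokens $y$ such that $(j,y)$ precedes it, and define

$$\rho_j^m=1-p(A_j^m)>0,\qquad u_j^m(x)=\frac{\mathbf 1[x\notin A_j^m]}{\rho_j^m}-1\ \ge-1.$$

Entry $m$ is the first hit exactly when $x_{i_m}=y_m$ and $x_j\notin A_j^m$ for all $j\ne i_m$. This has probability

$$w_m=p(y_m)\prod_{j\ne i_m}\rho_j^m,\qquad\text{and}\qquad\sum_mw_m=1.$$

Given this event, a losing draw $x_j$ has law $p(x)(1+u_j^m(x))$.

**Step 1: Counting copies of a token.** The expected number of draws equal to $x$ is $np(x)$. Separating the winner from the losers gives

$$np(x)=q^p(x)+p(x)\sum_mw_m\sum_{j\ne i_m}\bigl(1+u_j^m(x)\bigr).$$

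Hence

$$\sum_mw_m\sum_{j\ne i_m}u_j^m(x)=1-L(x).\tag{4}$$

**Step 2: The runner-up.** Let $D(x)=\sum_mw_m\sum_{j\ne i_m}u_j^m(x)^2$. Since $\sum_xp(x)u_j^m(x)^2=(1-\rho_j^m)/\rho_j^m$, we have

$$\sum_xp(x)D(x)=\sum_m\sum_{j\ne i_m}p(y_m)(1-\rho_j^m)\prod_{l\ne i_m,j}\rho_l^m.$$

The $(m,j)$ term is the probability that entry $m$ is the second hit and draw $j$ produced the first. These events are disjoint, so

$$\sum_xp(x)D(x)\le1.\tag{5}$$

**Step 3: Planting a token.** Under $p_x$, a draw avoids $A_j^m$ with probability $\rho_j^m(1+\varepsilon u_j^m(x))$. Multiply the probability under $p_x$ that entry $m$ is the first hit by $p(y_m)/p_x(y_m)$, and sum over $m$. This gives

$$F(x)=\sum_mw_m\prod_{j\ne i_m}\bigl(1+\varepsilon u_j^m(x)\bigr).$$

For $v\ge-\varepsilon$,

$$v-\ln(1+v)=\int_0^v\frac{t}{1+t}\,dt\le\frac{v^2}{2(1-\varepsilon)}.$$

Jensen's inequality with weights $w_m$, together with (4), now yields

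$$F(x)\ \ge\ \exp\Bigl(\varepsilon(1-L(x))-\frac{\varepsilon^2D(x)}{2(1-\varepsilon)}\Bigr)\ \ge\ e^{\varepsilon(1-L(x))}-\frac{\varepsilon^2e^\varepsilon D(x)}{2(1-\varepsilon)}.$$

The last step uses $e^{-t}\ge1-t$ and $L(x)\ge0$. Averaging over $x\sim p$ and applying (5) proves (3).

**Step 4: Averaging over keys.** The function $y\mapsto p(y)/p_x(y)$ takes values in $[0,1/(1-\varepsilon)]$ and has mean 1 under $p_x$. The law $\mathbb E_kq_k^{p_x}$ is within total variation distance $\delta$ of $p_x$. Hence $\mathbb E_kF(x)\le1+\delta/(1-\varepsilon)$, and (3) gives (1).

Now let $\delta=0$. The variable $L$ has mean 1 and is bounded by the reciprocal of the smallest positive value of $p$. As $\varepsilon\to0$, inequality (1) reads

$$1+\frac{\varepsilon^2}2\chi^2(p)+O(\varepsilon^3)\le1+\frac{\varepsilon^2}2+O(\varepsilon^3).$$

So $\chi^2(p)\le1$. Finally, Jensen's inequality under the measure with density $L$ gives $I(p)\le\ln\mathbb EL^2\le\ln2$. ∎

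### B.2 Proof of Corollary 1

Let $\phi\in[0,1]$ be the probability that the detector flags its input. All expectations are under the null hypothesis, so $\mathbb E\phi\le\alpha$.

(a) Put $\varepsilon=\sqrt{\alpha+\delta}$. The claim is immediate if $\varepsilon=0$ or $\varepsilon>1/2$, so assume $0<\varepsilon\le1/2$.

The function $\psi(v)=e^{-v}-1+v$ is nonnegative and satisfies $v\le1+\psi(v)$. By (1) and $\mathbb EL=1$, we have $\mathbb E\psi(\varepsilon(L-1))\le2\delta+2\varepsilon^2$. Therefore

$$\varepsilon\,\mathbb E[\phi\,(L-1)]\le\alpha+2\delta+2\varepsilon^2\le4\varepsilon^2.$$

The power $\mathbb E[\phi L]$ is thus at most $\alpha+4\varepsilon$.

(b) The likelihood ratio of the text and the keys is $\Lambda=\prod_tq_{k_t}^{p^t}(x^t)/p^t(x^t)$. Put

$$f_t(x)=\mathbb E_k\bigl(q_k^{p^t}(x)/p^t(x)\bigr)^2.$$

The keys are independent of each other and of the text, so $\mathbb E\Lambda^2=\mathbb E\prod_tf_t(x^t)$. By Theorem 1, $\sum_xp^t(x)f_t(x)\le2$ for every prefix. Summing out $x^T,\dots,x^1$ in turn gives $\mathbb E\Lambda^2\le2^T$. By the Cauchy–Schwarz inequality, $\mathbb E[\phi\Lambda]\le\sqrt{\alpha2^T}$. ∎

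### B.3 Proof of Theorem 2

Choose a model at random, independently across steps. With probability $\theta$, let $p^t$ be uniform on $\mathcal V$. Otherwise let it be the point mass at a uniformly random token.

A median of the binomial distribution $\mathrm{Bin}(T,\theta)$ is at least $\lfloor\theta T\rfloor$ (Kaas and Buhrman, 1980). So with probability at least $1/2$ there are at least $\theta T-1=gTN/(N-1)$ uniform steps. In that case the average Gini index is at least $g$. The detector's power $\pi$ against the random model therefore satisfies $\pi\ge(1-\beta)/2=e^{-b}$.

As the null hypothesis, take uniformly random text that is independent of the keys. The likelihood ratio of the watermarked random model is

$$\Lambda=\prod_{t=1}^T\bigl(1+\theta(L_t-1)\bigr),$$

where $L_t$ is the one-step ratio for the uniform distribution. Under the null hypothesis the $L_t$ are independent with mean 1. By Theorem 1, each has variance at most 1.

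For $s\in(0,1]$ and $v\ge-\theta$, Taylor's theorem gives

$$(1+v)^{1+s}\le1+(1+s)v+\frac{s(1+s)v^2}{2(1-\theta)}.$$

Thus $\mathbb E\Lambda^{1+s}\le e^{s(1+s)\Delta}$, where $\Delta=T\theta^2/(2(1-\theta))$. Hölder's inequality gives $\pi^{1+s}\le\alpha^s\,\mathbb E\Lambda^{1+s}$, and so

$$\Delta\ge\frac a{1+s}-\frac bs.$$

Choose $s=\sqrt b/(\sqrt a-\sqrt b)$, which is at most 1 because $a\ge4b$. Then $\Delta\ge(\sqrt a-\sqrt b)^2$, which is the stated inequality.

In regime (2), along any sequence with bounded $\kappa$, we have $\theta\to0$ and $\theta\sqrt T=(\kappa+o(1))\sqrt{2a}$. Hence $\kappa\ge1-o(1)$. ∎

### B.4 Proof of Theorem 3

**Unbiasedness.** Let $\tau$ be the accepting round, and let $X=x_\tau$. Given the draws, the events $\{x_i\in G_i\}$ are independent with probabilities $\gamma_i$. So $\tau$ is independent of the draws, and $X\sim p$. Round $i$ is reached with probability $\prod_{j<i}(1-\gamma_j)=c_i$.

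**Moments of the score.** For a token that is independent of the key, $W$ has mean $\sum_{i\le M}c_i\gamma_i=M/n$. Its variance is

$$\sum_{i=1}^Mc_i^2\gamma_i(1-\gamma_i)=\sum_{i=1}^M\frac{n-i}{n^2}=\sigma^2.$$

For the watermarked token, the conditional probability that $X\in G_i$ is $\gamma_i$ given $\tau<i$, and 1 given $\tau=i$. Given $\tau>i$, the tokens $X$ and $x_i$ are independent samples of $p$, and $x_i\notin G_i$. The conditional probability is then $\gamma_i\,Gini(p)$. Combining the three cases,

$$\mathbb P(X\in G_i)=(1-c_i)\gamma_i+c_i\gamma_i+c_i(1-\gamma_i)\gamma_i\,Gini(p).$$

So under the watermark $W$ has mean $M/n+\sigma^2Gini(p)$. The increase in the mean equals the null covariance of $W$ and $L$. By the Cauchy–Schwarz inequality, $\chi^2(p)\ge\sigma^2Gini(p)^2$.

Given $\tau$ and the draws, the indicators $\mathbf 1[X\in G_i]$ with $i\ne\tau$ are independent and have means at most $\gamma_i$. Under the watermark, $W$ is therefore stochastically dominated by 1 plus a null score. This gives

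$$\mathbb EW^2\le(1+M/n)^2+\sigma^2\le9/2.$$

**Type I error.** Flag the text when

$$\sum_t(W_t-M/n)\ge\sigma\sqrt{2aT}+a/3.$$

For a fixed text, the left side is a sum of $MT$ independent centered variables, each bounded by 1, with total variance $v=\sigma^2T$. Bernstein's inequality states that such a sum reaches $\sqrt{2va}+a/3$ with probability at most $e^{-a}=\alpha$ (Boucheron et al., 2013, Section 2.8).

**Type II error.** Let $m_t=M/n+\sigma^2Gini(p^t)$ be the mean of $W_t$ given the past. For $\lambda>0$, the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives

$$\mathbb E\bigl[e^{\lambda(m_t-W_t)}\mid\text{past}\bigr]\le e^{9\lambda^2/4}.$$

By Chernoff's bound, $\sum_t(m_t-W_t)$ exceeds $3\sqrt{T\ln(1/\beta)}$ with probability at most $\beta$. Outside this event,

$$\sum_t(W_t-M/n)\ge\sigma^2gT-3\sqrt{T\ln(1/\beta)},$$

and the assumed condition implies that the text is flagged.

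In regime (2), the last two terms of that condition are $o(\sqrt{aT})$. Hence $\kappa=1/\sigma+o(1)$ suffices. ∎

### B.5 Proof of Theorem 4: Upper Bound

Fix an unbiased $r$-finalist method and a distribution $p$. Take the following independently: a key $k$, a token $x\sim p$, *base draws* $x_j\sim p$, and uniform variables $U_j\in[0,1]$.

Call the draws in $J_\varepsilon=\{j:U_j\le\varepsilon\}$ *planted*. In the *planted run*, every planted draw is replaced by $x$. Given $x$, the draws of this run are independent with law $p_x$. Put $\varepsilon_0=(r+1)^{-2}$, and let $0<\varepsilon\le\varepsilon_0$.

**Step 1: The winner is planted with probability $\varepsilon$.** Condition on $k$, on $x$ and on the values of all draws in the planted run. This determines the winner. A draw with value $x$ is planted with conditional probability $\varepsilon/p_x(x)$, and a draw with any other value is not planted. By unbiasedness, given $x$, the winner has value $x$ with probability $p_x(x)$. The claim follows.

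**Step 2: Two or more planted finalists.** Let $Q(\varepsilon)$ be the probability that at least two finalists of the planted run are planted. We claim that

$$\int_0^{\varepsilon_0}\frac{Q(\varepsilon)}{\varepsilon^2}\,d\varepsilon\le\frac{r-1}{1-\varepsilon_0}.\tag{6}$$

For $r=1$ we have $Q=0$, so let $r\ge2$. Let $m_*$ be the position in the schedule of the $(r-1)$-th hit among the draws outside $J_{\varepsilon_0}$. Put $m_*=\infty$ if there is no such hit. These draws are unplanted for every $\varepsilon\le\varepsilon_0$. Let $Y$ be the number of $j\in J_{\varepsilon_0}$ such that $(j,x)$ is listed before position $m_*$.

We first bound $\mathbb EY$. The position $m_*$ depends only on $k$, on $J_{\varepsilon_0}$ and on the draws outside $J_{\varepsilon_0}$. Given these, $x$ and each $x_j$ with $j\in J_{\varepsilon_0}$ have the same law $p$. So $\mathbb EY$ equals the expected number of base hits from $J_{\varepsilon_0}$ before $m_*$. Given the key and the base draws, successive base hits lie in $J_{\varepsilon_0}$ independently with probability $\varepsilon_0$. The mean of a negative binomial distribution gives

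$$\mathbb EY\le\frac{(r-1)\varepsilon_0}{1-\varepsilon_0}.$$

If two finalists are planted, both precede $m_*$. Otherwise the later one would follow $r-1$ unplanted hits and one planted hit, and would not be a finalist. Each member of $J_{\varepsilon_0}$ lies in $J_\varepsilon$ independently with probability $\varepsilon/\varepsilon_0$. Hence

$$Q(\varepsilon)\le\mathbb P\bigl(\mathrm{Bin}(Y,\varepsilon/\varepsilon_0)\ge2\bigr).$$

For an integer $y\ge0$, splitting on the trial at which the second success occurs gives

$$\int_0^1\frac{\mathbb P(\mathrm{Bin}(y,t)\ge2)}{t^2}\,dt=\sum_{i=2}^y\int_0^1(i-1)(1-t)^{i-2}\,dt=(y-1)_+.$$

The left side of (6) is therefore at most $\mathbb EY/\varepsilon_0$, which proves (6).

**Step 3: Exactly one planted finalist.** Let $E_j$ be the event that draw $j$ wins the planted run and is its only planted finalist. We claim that

$$\mathbb P\Bigl(\bigcup_jE_j\Bigr)\le\mathbb E\min(1,\varepsilon L)+\frac{r^2\varepsilon^2}{1-\varepsilon}.\tag{7}$$

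Let $\omega_j$ be the run on the base draws with only $x_j$ replaced by $x$. Since $q_k^p(x)=\sum_jp(x)\,\mathbb P(j\text{ wins}\mid k,\,x_j=x)$, we have

$$\sum_j\mathbb P(j\text{ wins }\omega_j\mid k,x)=L.\tag{8}$$

Let $\mathcal H_j$ be the set of hits of $\omega_j$ that come from draws outside $J_\varepsilon\setminus\{j\}$. These entries are also hits of the planted run. Let $C_j$ be the event that all finalists of $\omega_j$ lie in $\mathcal H_j$.

On $E_j$, the finalists of the planted run are the first $r$ elements of $\mathcal H_j$, or all of them if there are fewer. On $C_j$, the same holds for $\omega_j$. So on $E_j\cap C_j$ the two runs have the same finalists, and $j$ wins $\omega_j$. The event $j\in J_\varepsilon$ has probability $\varepsilon$ and is independent of $(k,x,\omega_j)$. By (8),

$$\mathbb P\Bigl(\bigcup_j(E_j\cap C_j)\Bigm|k,x\Bigr)\le\min(1,\varepsilon L).$$

On $E_j\setminus C_j$, three things hold in the run $\omega_j$:

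- Draw $j$ is a hit and lies in $J_\varepsilon$.
- At most $r-1$ earlier hits lie outside $J_\varepsilon$.
- Some finalist other than $j$ lies in $J_\varepsilon$.

Because $x\sim p$, the draws of $\omega_j$ have the same joint law with $(k,J_\varepsilon)$ as the base draws. So $\sum_j\mathbb P(E_j\setminus C_j)$ is at most the expected number of base hits with these three properties.

Condition on the key and the base draws, and consider the $h$-th hit. If $h\le r$, it has the three properties with probability at most $(r-1)\varepsilon^2$. If $h>r$, the probability is at most $\varepsilon\,\mathbb P(\mathrm{Bin}(h-1,1-\varepsilon)\le r-1)$. Summed over all $h\ge1$, these binomial probabilities give the mean waiting time $r/(1-\varepsilon)$ for $r$ successes, and the first $r$ of them equal 1. The expected number is therefore at most

$$r(r-1)\varepsilon^2+\frac{r\varepsilon^2}{1-\varepsilon}\le\frac{r^2\varepsilon^2}{1-\varepsilon}.$$

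This proves (7).

**Step 4: Integrating over $\varepsilon$.** By Step 1, $\varepsilon\le Q(\varepsilon)+\mathbb P(\bigcup_jE_j)$. Since $\varepsilon=\mathbb E[\varepsilon L]$, inequality (7) gives

$$\mathbb E(\varepsilon L-1)_+\le Q(\varepsilon)+\frac{r^2\varepsilon^2}{1-\varepsilon_0}.$$

For every $L\ge0$,

$$\int_0^{\varepsilon_0}\frac{(\varepsilon L-1)_+}{\varepsilon^2}\,d\varepsilon\ \ge\ L\ln(\varepsilon_0L)-L.$$

Indeed, if $\varepsilon_0L>1$ the integral equals the right side plus $1/\varepsilon_0$, and otherwise the right side is not positive. Taking expectations and using (6),

$$I(p)+\ln\varepsilon_0-1\le\frac{r-1+r^2\varepsilon_0}{1-\varepsilon_0}\le r.$$

The last inequality holds because $(r^2+r)\varepsilon_0\le1$. Hence $I(p)\le r+1+2\ln(r+1)$. ∎

### B.6 Proof of Theorem 4: Construction

The lower bound is trivial for $r\le2$, so let $r\ge3$. Fix an integer $B\ge2$, and put $N=B^2$ and $\lambda=\lceil\ln B\rceil$.

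**The schedule.** First list all pairs of a fallback draw $x_0$, which is therefore always the first hit. Then list $\lambda N$ blocks. For each block $i$, the key independently chooses a uniform token $y_i$ and an independent integer $Z_i\ge2$ with

$$\mathbb P(Z_i\ge j)=\frac1{j-1}\qquad(j\ge2).$$

The block consists of the pairs $(j,y_i)$ for $\min(Z_i,B)$ new draws $j$. Its expected length is

$$\mu=1+\sum_{j=1}^{B-1}\frac1j\le2+\ln B.$$

The block is *marked* if $Z_i>B$, which has probability $1/B$.

**The rule.** A block *succeeds* if it has at least two hits, or if it is marked and has at least one hit. A block is *reached* if no earlier block succeeds and the earlier blocks have at most $r-3$ hits in total. If a reached block succeeds, return its token. Otherwise return $x_0$.

At most $r-2$ hits, counting the fallback, precede a reached block. Its first two hits, if they exist, are therefore finalists. By induction over the blocks, the rule depends only on the key and the finalists. It returns the token of a finalist, so this is an $r$-finalist method.

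**Unbiasedness.** Take any $p$. Condition on $y_i=y$, and put $s=p(y)$. Splitting on the position of the second hit, the block succeeds with probability

$$\sum_{j=2}^B\frac{(j-1)s^2(1-s)^{j-2}}{j-1}+\frac{Bs(1-s)^{B-1}}{B}=s\bigl(1-(1-s)^{B-1}\bigr)+s(1-s)^{B-1}=s.$$

This identity is a truncated form of the inverse-sampling estimator of Haldane (1945).

Whether block $i$ is reached is independent of block $i$. So the probability that this block returns $y$ is $\mathbb P(i\text{ is reached})\,p(y)/N$, which is proportional to $p(y)$. The fallback is independent of all blocks and has law $p$. The output therefore has law $p$.

**Detection.** Let $p$ be uniform. Flag a token if it equals $y_i$ for some marked block $i$. A token that is independent of the key is flagged with probability at most

$$\alpha_0=\lambda N\cdot\frac1B\cdot\frac1N=\frac\lambda B.$$

For the analysis, extend the blocks to an infinite independent sequence, and let $i^*$ be the first block that succeeds. Each block succeeds with probability $1/N$. The output is flagged if the following three events hold.

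1. *The index $i^*$ is at most $\lambda N$.* This fails with probability at most $e^{-\lambda}\le1/B$.

2. *Block $i^*$ is marked.* A block is marked and succeeds with probability $(1-(1-1/N)^B)/B\ge1/N-B/(2N^2)$. So this event fails with probability at most $B/(2N)\le1/B$.

3. *Block $i^*$ is reached.* An unsuccessful block has at most one hit. So this event holds if one of the first $r-2$ blocks that contain a hit succeeds. A block contains a hit with probability at most $\mu/N$. Given that it does, it succeeds with probability at least $1/\mu$. The event thus has probability at least $1-(1-1/\mu)^{r-2}$.

The power is therefore at least

$$\pi_0=1-(1-1/\mu)^{r-2}-2/B.$$

**Information.** Fix $r$ and let $B\to\infty$. Then $\mu\sim\ln B$, so $\pi_0\sim(r-2)/\ln B$. Also $\ln(1/\alpha_0)\sim\ln B$, and eventually $\pi_0>\alpha_0$. Let $h_2$ denote the binary entropy in nats. The data-processing inequality and the monotonicity of the binary relative entropy give

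$$I(p)\ \ge\ \pi_0\ln\frac{\pi_0}{\alpha_0}+(1-\pi_0)\ln\frac{1-\pi_0}{1-\alpha_0}\ \ge\ \pi_0\ln\frac1{\alpha_0}-h_2(\pi_0).$$

The right side tends to $r-2$. Hence $I_r\ge r-2$.

**Constant power.** For $r\ge7$, take $B=\lfloor e^{r-4}\rfloor\ge20$ instead. Then $\mu\le r-2$, so $\pi_0\ge1-1/e-1/10>1/2$. Also $\lambda\le r$ and $B\ge e^{r-5}$, so $\alpha_0\le re^{5-r}$. ∎
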